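# Sharp Worst-Case Local Rates for the SOCCVI Problem under Uniform Second-Order Assumptions without Constraint Nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Sun and Wang justified a Newton method for the second-order cone constrained variational inequality (SOCCVI) problem by a second-order sufficient condition, strict complementarity and constraint nondegeneracy. We determine the best worst-case local rate without the last two assumptions. Fix bounds for the smoothness of the data (a $C^{1,1}$ mapping and $C^{2,1}$ constraints), the multipliers, the modulus of the second-order condition, and the nonzero spectral values of the constraints at the solution. Allow $q$ nonzero singular values of the active Jacobian to be arbitrarily small. From a small initial distance $r$, $N$ evaluations of the data and their derivatives suffice for the error $(Cr)^w$, where $w=2^N(3/4)^{\min\{N,q\}}$. If the number of constraint components is at least $q$ and less than the number of variables, no method, even a randomized one, guarantees the error $(c_0r)^w$. The constants do not depend on $N$, $q$ or the dimensions. The optimal method solves semialgebraic subproblems. If the bounds are part of the input, even halving the error in polynomial time is impossible unless NP = RP. On each fixed problem, however, a linear least-squares step converges locally Q-quadratically under the smoothness and the second-order condition alone.

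## Keywords

Second-Order Cone, Variational Inequality, Second-Order Sufficient Condition, Degenerate Constraints, Order of Convergence, Lower Bound

## 1. Introduction

The local theory of Newton methods for variational inequalities usually rests on a nonsingular Karush-Kuhn-Tucker (KKT) system, see [1]. For second-order cone constraints, Liu, Sun and Wang [2] adapted the second-order sufficient condition of Bonnans and Ramírez [3], which takes a supremum over all multipliers. Their nonsingularity theorem also assumes strict complementarity and constraint nondegeneracy. The multiplier is then unique, so the supremum plays no role.

Several methods converge fast without nondegeneracy, including stabilized sequential quadratic programming and the rank-identifying method of Izmailov and Solodov, see [4]-[7]. They assume a second-order or noncriticality condition at one multiplier and start near it. The recent stratified approach to semidefinite programs [8] also imposes its conditions at a given KKT pair. The work closest to ours is that of Anitescu [9]. He obtained superlinear convergence for nonlinear programs under quadratic growth and the Mangasarian-Fromovitz condition by using quadratic models of the constraints. The exponent $3/2$, which comes from setting a cubic model error against quadratic growth, goes back to that analysis. Limits on the rate of arbitrary methods are classical for regular equations and unconstrained problems, see [10]-[12]. We know of no sharp counterpart for degenerate constraints.

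In this paper, we find how fast any method can converge under a quantitative form of the second-order condition of [2]. The SOCCVI problem asks for $a\in Q$ such that

$$\langle f(a),b-a\rangle\ge0\quad\forall b\in Q,\qquad Q=\{a\in\mathbb R^n: g(a)=0,\ h(a)\in\mathcal K\}.\tag{1}$$

The mappings $f,g,h$ take values in $\mathbb R^n,\mathbb R^m,\mathbb R^l$. The cone is $\mathcal K=\mathcal K^{l_1}\times\dots\times\mathcal K^{l_p}$, where $\mathcal K^{l_i}=\{(y_0,\bar y)\in\mathbb R^{l_i}:y_0\ge\|\bar y\|\}$. With $L_f(a,\mu,\lambda)=f(a)+Jg(a)^T\mu-Jh(a)^T\lambda$, the KKT conditions are

$$L_f(a,\mu,\lambda)=0,\quad g(a)=0,\quad h(a)\in\mathcal K,\quad\lambda\in\mathcal K,\quad\langle h(a),\lambda\rangle=0.\tag{2}$$

We allow derivatives of the constraints up to a fixed order $k\ge2$. The case $k=2$ covers Newton's method. Put

$$w(N,q)=\Big(\frac{k+1}{2}\Big)^{\min\{N,q\}}k^{\,N-\min\{N,q\}}.\tag{3}$$

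Definition 3.2 fixes bounds for the derivatives, the multipliers, the second-order modulus and the nonzero spectral values. It permits $q$ small nonzero singular values of the active Jacobian. Our main result is that, for $q\le m+l<n$ and a small initial distance $r$, the best worst-case error after $N$ evaluations lies between $(c_0r)^{w(N,q)}$ and $(Cr)^{w(N,q)}$ (Theorems 4.1 and 5.1).

For $k=2$, each nearly dependent constraint direction therefore turns exactly one step of order 2 into a step of order $3/2$, while exact dependence costs nothing. The best order valid in all dimensions is $3/2$. The lower bound holds on strongly monotone problems satisfying every assumption of [2], so no modification of the algorithm of [2] escapes it.

Two further results concern arithmetic cost. Theorem 4.2 gives an inexpensive, locally Q-quadratic method without strict complementarity or a constraint qualification, whose neighborhood depends on the problem. Theorem 5.2 shows that, unless NP = RP, the uniform guarantee of Theorem 4.1 cannot be met in polynomial time when the bounds are part of the input.

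## 2. Preliminaries

All norms are Euclidean norms or the operator norms they induce, except the Frobenius norm $\|\cdot\|_F$. Closed balls are written $\mathbb B(a,r)$. A $C^j$ mapping is called *$(j,\kappa)$-smooth* on a ball if its derivatives of orders $1,\dots,j$ have norm at most $\kappa$ there and its $j$th derivative is $\kappa$-Lipschitz.

The spectral values of $y=(y_0,\bar y)$ are $y_0\pm\|\bar y\|$. We write $\varphi(y)=y_0-\|\bar y\|$. Let $a^*$ be a KKT point, that is, let the set $\Lambda(a^*)$ of multipliers in (2) be nonempty. As in [2], let $I^*$, $B^*$ and $Z^*$ contain the indices $i$ for which $h^i(a^*)$ is an interior point, a nonzero boundary point and zero, respectively. Define the active constraint mapping and its Jacobian by

$$c(a)=\big(g(a),\ (h^i(a))_{i\in Z^*},\ (\varphi(h^i(a)))_{i\in B^*}\big),\qquad A=Jc(a^*).\tag{4}$$

Every multiplier has $\lambda^i=0$ for $i\in I^*$ and $\lambda^i=\lambda_0^i\nabla\varphi(h^i(a^*))$ for $i\in B^*$. Let $\mathcal M$ be the set of the corresponding vectors $\nu=(-\mu,(\lambda^i)_{i\in Z^*},(\lambda^i_0)_{i\in B^*})$. Then $c(a^*)=0$, and $f(a^*)=A^T\nu$ for every $\nu\in\mathcal M$. Put

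$$W(a,\nu)=Jf(a)-\sum_j\nu_j\nabla^2c_j(a).$$

The critical cone and the curvature term of [3] are

$$\mathcal C(a^*)=\{t:Jg(a^*)t=0,\ Jh(a^*)t\in T_{\mathcal K}(h(a^*)),\ \langle f(a^*),t\rangle=0\},$$

$$t^T\mathcal H(a^*,\lambda)t=\sum_{i\in B^*}\frac{\lambda_0^i}{h_0^i(a^*)}\Big(\|J\bar h^i(a^*)t\|^2-(Jh_0^i(a^*)t)^2\Big).$$

**Lemma 2.1.** *If $At=0$, then $t\in\mathcal C(a^*)$, and every multiplier satisfies*

$$\langle W(a^*,\nu)t,t\rangle=\langle J_aL_f(a^*,\mu,\lambda)t,t\rangle+t^T\mathcal H(a^*,\lambda)t.$$

**Proof.** At a nonzero boundary point $y$, the tangent cone is $\{u:\langle\nabla\varphi(y),u\rangle\ge0\}$. Together with $f(a^*)=A^T\nu$, this gives the first claim. If $\langle\nabla\varphi(y),u\rangle=0$, then $-u^T\nabla^2\varphi(y)u=(\|\bar u\|^2-u_0^2)/y_0$. The chain rule gives the second claim. $\square$

**Lemma 2.2.** *Let $\kappa\ge1$. Suppose that $(g,h)$ is $(k,\kappa)$-smooth on $\mathbb B(a^*,1/\kappa)$ and that all nonzero spectral values of the $h^i(a^*)$ are at least $1/\kappa$. Then the following hold on $\mathbb B(a^*,1/(4\kappa^2))$.*

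*(a) A spectral value of $h^i(x)$ is below $1/(2\kappa)$ exactly when the corresponding value at $a^*$ is zero.*

*(b) The mapping $c$ is $(k,M)$-smooth, where $M\ge\kappa$ depends only on $k$ and $\kappa$.*

**Proof.** On this ball $\|h(x)-h(a^*)\|\le1/(4\kappa)$. Spectral values are $\sqrt2$-Lipschitz, which gives (a). We also have $\|\bar h^i(x)\|\ge1/(4\kappa)$ for $i\in B^*$. The $j$th derivative of the Euclidean norm at $\bar y$ is bounded by $C_j\|\bar y\|^{1-j}$ in every dimension. Such bounds survive blockwise application, because $\sum_i\prod_{s=1}^j\|u_s^i\|^2\le\prod_{s=1}^j\|u_s\|^2$. The chain rule gives (b). $\square$

**Definition 2.1.** A *method* is given the dimensions, the cone, the constants of the problem class, and a pair $(\hat a,r)$ with $\|\hat a-a^*\|\le r$. It selects points $x^0,x^1,\dots\in\mathbb R^n$. An *evaluation* at $x^j$ returns the Taylor polynomials at $x^j$ of $f$, of degree $k-1$, and of $(g,h)$, of degree $k$. Each $x^j$ is a measurable function of the earlier answers and possibly of a random seed. The output after $N$ evaluations is $x^N$.

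For $k=2$ this includes the algorithm of [2], with each trial point of its line search counted as an evaluation.

## 3. The Optimality Condition and Error Bound Theorem

**Definition 3.1** ([2]). The second-order sufficient condition holds at a KKT point $a^*$ if

$$\sup_{(\mu,\lambda)\in\Lambda(a^*)}\big\{\langle J_aL_f(a^*,\mu,\lambda)t,t\rangle+t^T\mathcal H(a^*,\lambda)t\big\}>0\quad\forall t\in\mathcal C(a^*)\setminus\{0\}.\tag{5}$$

A worst-case rate requires constants. Given $\kappa\ge1$, write

$$\Theta(a,\nu,t)=\langle W(a,\nu)t,t\rangle+\kappa\|Jc(a)t\|^2.$$

**Definition 3.2.** A problem, together with a KKT point $a^*$ satisfying (5), belongs to $\mathcal P(\kappa,q)$ if:

- (A1) on $\mathbb B(a^*,1/\kappa)$, $f$ is $(k-1,\kappa)$-smooth and $(g,h)$ is $(k,\kappa)$-smooth;
- (A2) all nonzero spectral values of the $h^i(a^*)$ are at least $1/\kappa$;
- (A3) for every unit vector $v$, some $\nu\in\mathcal M$ satisfies $\|\nu\|\le\kappa$ and $\Theta(a^*,\nu,v)\ge1/\kappa$;
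- (A4) at most $q$ singular values of $A$ lie in the open interval $(0,1/\kappa)$.

No constraint qualification or strict complementarity is assumed. For $q=m+l$, condition (A4) is no restriction.

**Lemma 3.1.** *If $f\in C^{k-1,1}$ and $(g,h)\in C^{k,1}$ near a KKT point satisfying (5), then the problem belongs to $\mathcal P(\kappa,0)$ for all large $\kappa$.*

**Proof.** Only (A3) needs an argument. Let $v$ be a unit vector. If $Av=0$, then (5) and Lemma 2.1 give $\nu\in\mathcal M$ with $\langle W(a^*,\nu)v,v\rangle>0$. Otherwise take any $\nu\in\mathcal M$. In both cases the inequalities of (A3) hold strictly for some $\kappa$. They persist near $v$ and for larger $\kappa$. Compactness of the unit sphere finishes the proof. $\square$

The next theorem drives the upper bound. The expression $\min\{\sigma,\varepsilon/\sigma\}$ in it is familiar from linear ill-posed problems with a source condition [13].

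**Theorem 3.1.** *Assume (A1)-(A3). There are $\bar s,C_0>0$, depending only on $k$ and $\kappa$, with the following property. Let $t=b-a^*$ and $s=\|t\|\le\bar s$. Assume that*

*(i) $\|\nu'\|\le\kappa$ and $\Theta(a^*,\nu',t)\ge s^2/(4\kappa)$;*

*(ii) $\|c(b)\|\le\varepsilon$ and $\|f(b)-Jc(b)^T\nu'\|\le\eta$.*

*Then*

$$s\le C_0\max\Big\{\eta,\ \max_\sigma\min\{\sigma,\varepsilon/\sigma\}\Big\},\tag{6}$$

*where $\sigma$ runs over the nonzero singular values of $A$, and an empty maximum is zero.*

**Proof.** The constants in $O(\cdot)$ depend only on $k$ and $\kappa$, and not on $C_0$ or $\bar s$. Suppose that (6) fails. Then $s>0$ and $\eta<s/C_0$, and each singular value of $A$ is either below $s/C_0$ or above $C_0\varepsilon/s$.

Take $\nu$ from (A3) for $v=t/s$. Put $W=W(a^*,\nu)$ and $W'=W(a^*,\nu')$. Taylor's formula and Lemma 2.2 turn (ii) into

$$At+\tfrac12J^2c(a^*)[t,t]=O(\varepsilon+s^3),\tag{7}$$

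$$A^T(\nu-\nu')+W't=O(\eta+s^2).\tag{8}$$

Note that $\langle\nu-\nu',J^2c(a^*)[t,t]\rangle=\langle(W'-W)t,t\rangle$. Taking the inner product of (8) with $t$ and substituting (7), we get

$$\tfrac12\langle(W+W')t,t\rangle=O(\varepsilon+\eta s+s^3).$$

The norm $\|At\|$ is both $O(s)$ and $O(\varepsilon+s^2)$, so $\|At\|^2=O(\varepsilon+s^3)$. Hence

$$\frac{s^2}{2\kappa}\le\frac{\Theta(a^*,\nu,t)+\Theta(a^*,\nu',t)}2=O\Big(\varepsilon+\frac{s^2}{C_0}+s^3\Big).$$

For large $C_0$ and small $\bar s$ this gives $s^2=O(\varepsilon)$. In particular $\varepsilon>0$ and $\|At\|=O(\varepsilon)$.

Write $t=t_1+t_2$, where $t_1$ is the orthogonal projection of $t$ onto the span of the eigenvectors of $A^TA$ with eigenvalues below $(s/C_0)^2$. The remaining singular values exceed $C_0\varepsilon/s$. Therefore

$$\|At_1\|\le\frac{s^2}{C_0},\qquad\|t_2\|\le\frac{s\|At\|}{C_0\varepsilon}=O\Big(\frac s{C_0}\Big).\tag{9}$$

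The inner product of (8) with $t_1$ now gives $\langle W't,t_1\rangle=O(s^2/C_0+s^3)$. By (9), we also have $\langle W't,t_2\rangle=O(s^2/C_0)$ and $\|At\|=O(s/C_0)$. Thus

$$\Theta(a^*,\nu',t)=O(s^2/C_0+s^3).$$

For large $C_0$ and small $\bar s$ this contradicts (i). $\square$

## 4. Two Modified Newton Methods

The first method keeps the points of the Taylor model that approximately satisfy both the active KKT equations and the second-order condition.

**Algorithm 4.1**

**Data** $\hat a$, $r$, $\kappa$, and the constant $M$ of Lemma 2.2.

**Step 1** Set $x^0=\hat a$, $r_0=r$ and $j=0$.

**Step 2** Evaluate at $x^j$. Determine $I^*,B^*,Z^*$ by Lemma 2.2(a). Form the Taylor polynomials $\tilde f$ and $\tilde c$ at $x^j$, of degrees $k-1$ and $k$.

**Step 3** Let $S_j$ be the set of $b\in\mathbb B(x^j,r_j)$ such that $\|\tilde c(b)\|\le Mr_j^{k+1}$ and such that, for every unit vector $v$, some $\nu$ satisfies

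$$\|\nu\|\le\kappa,\qquad\|\tilde f(b)-J\tilde c(b)^T\nu\|\le2\kappa Mr_j^k,\qquad\Theta(x^j,\nu,v)\ge\frac1{2\kappa}.$$

**Step 4** Choose any $x^{j+1}\in S_j$ and set $r_{j+1}=\operatorname{diam}S_j$. Increase $j$ by one and return to Step 2.

The set $S_j$ is semialgebraic and is determined by one evaluation. Here we count only evaluations.

**Theorem 4.1.** *There is a constant $C$, depending only on $k$ and $\kappa$, such that for every problem in $\mathcal P(\kappa,q)$ with $\|\hat a-a^*\|\le r<1/C$, Algorithm 4.1 is well defined and*

$$\|x^N-a^*\|\le(Cr)^{w(N,q)}\qquad\text{for all }N\ge0.$$

**Proof.** Suppose that $\|x^j-a^*\|\le r_j$, with $r_j$ small in terms of $k$ and $\kappa$. On $\mathbb B(x^j,r_j)$ we have

$$\|c-\tilde c\|\le Mr_j^{k+1},\qquad\|Jc-J\tilde c\|\le Mr_j^k,\qquad\|f-\tilde f\|\le Mr_j^k.$$

Moreover, $|\Theta(x^j,\nu,v)-\Theta(a^*,\nu,v)|\le1/(4\kappa)$ for $\|\nu\|\le\kappa$ and $\|v\|=1$. By (A3), it follows that $a^*\in S_j$. Hence $\|x^{j+1}-a^*\|\le r_{j+1}$.

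For any other $b\in S_j$, use Step 3 with $v=(b-a^*)/\|b-a^*\|$. Theorem 3.1 then applies with $\varepsilon=2Mr_j^{k+1}$ and $\eta=4\kappa Mr_j^k$. Consequently

$$r_{j+1}\le C_1\max\Big\{r_j^k,\ \max_\sigma\min\{\sigma,r_j^{k+1}/\sigma\}\Big\}\le C_1r_j^{(k+1)/2},\tag{10}$$

where $C_1\ge\kappa$ depends only on $k$ and $\kappa$. Put $C=C_1^2$, enlarging $C_1$ so that $r_j<1/C$ implies all the smallness conditions used above. Since $k\ge2$, (10) gives

$$Cr_{j+1}\le(Cr_j)^{(k+1)/2}.$$

The radii are therefore nonincreasing, and the argument applies to every $j$.

Call step $j$ *slow* if $r_{j+1}>Cr_j^k$. Every other step satisfies $Cr_{j+1}\le(Cr_j)^k$. At a slow step, (10) gives a singular value $\sigma$ with $r_{j+1}\le C_1\sigma$ and $C_1^2r_j^k<C_1r_j^{k+1}/\sigma$. Thus

$$r_{j+1}\le C_1\sigma<r_j.$$

In particular $0<\sigma<1/\kappa$. The intervals $[r_{j+1},r_j)$ are disjoint, so (A4) allows at most $q$ slow steps. Multiplying the exponents proves the theorem. $\square$

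For fixed $k$, all constants in these proofs, including $C$, can be taken polynomial in $\kappa$.

The second method uses only linear algebra and needs no multiplier estimate. Let

$$E(x)=\begin{pmatrix}f(x)^T\\ Jc(x)\end{pmatrix}.$$

The method linearizes $c(x)=0$ together with the requirement that $E(x)$ have the rank of $E(a^*)$. Rank identification by singular values is taken from [6], and imposing a rank condition is the idea of deflation [14]. The point here is that (5) makes the resulting system regular.

**Algorithm 4.2**

**Data** $x^0=\hat a$, $r>0$ and $j=0$.

**Step 1** Form the index sets and $c$, treating a spectral value of $h^i(x^j)$ as zero if it is at most $\sqrt r$.

**Step 2** Take the left and right singular vectors of $E(x^j)$ with singular values above $\sqrt r$. Let $P$ and $R$ be the orthogonal projectors onto the orthogonal complements of their respective spans.

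**Step 3** Let $t^j$ minimize

$$\|c(x^j)+Jc(x^j)t\|^2+\big\|P\big(E(x^j)+JE(x^j)[t]\big)R\big\|_F^2.\tag{11}$$

**Step 4** Set $x^{j+1}=x^j+t^j$. Increase $j$ by one and return to Step 1.

**Theorem 4.2.** *Let $f\in C^{1,1}$ and $(g,h)\in C^{2,1}$ near a KKT point $a^*$ satisfying (5). There is $\bar r>0$, depending on the problem, such that Algorithm 4.2 converges Q-quadratically to $a^*$ whenever $\|\hat a-a^*\|\le r\le\bar r$.*

**Proof.** In this proof the constants may depend on the problem. Let $s=\|x^j-a^*\|\le r$. The spectral and singular values at $x^j$ differ from those at $a^*$ by $O(r)$. For small $\bar r$, Steps 1 and 2 therefore find the correct index sets and rank.

Let $P^*$ and $R^*$ project onto the left and right kernels of $E(a^*)$. Spectral projectors across a fixed gap are Lipschitz, so $P-P^*$ and $R-R^*$ are $O(s)$. Hence

$$PE(a^*)R=(P-P^*)E(a^*)(R-R^*)=O(s^2).$$

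By Taylor's formula, the residual in (11) at $t=a^*-x^j$ has norm $O(s^2)$.

Next we show that $t\mapsto(At,\ P^*JE(a^*)[t]R^*)$ is injective. Suppose that it vanishes at some $t\ne0$. By (5) and Lemma 2.1, some $\nu\in\mathcal M$ has $\langle W(a^*,\nu)t,t\rangle>0$. Put $\xi=(1,-\nu)$. From $f(a^*)=A^T\nu$ and $At=0$ we get $P^*\xi=\xi$ and $R^*t=t$. Then

$$0=\xi^TJE(a^*)[t]\,t=\langle W(a^*,\nu)t,t\rangle,$$

a contradiction.

The linear part of (11) is therefore uniformly injective for small $\bar r$. Since $t^j$ minimizes the residual, $\|t^j-(a^*-x^j)\|=O(s^2)$. The new error is at most $s/2$ for small $\bar r$, and induction finishes the proof. $\square$

## 5. Examples and Lower Bounds

We first illustrate the role of the supremum in (5). Nonlinear programs with the same feature appear in [15].

**Example 5.1.** Let $a=(y,x_1,x_2)$, $f=(1,0,0)^T$ and $h(a)=(y,\ x_1^2-x_2^2,\ 2x_1x_2)\in\mathcal K^3$. At $a^*=0$, the multipliers are $(1,\bar\lambda)$ with $\|\bar\lambda\|\le1$, and the critical cone is the $x$-plane. Each quadratic form in (5) has trace zero on this plane, so none is positive definite. Their supremum is $2\|t\|^2$. Near $0$, direct minimization of (11) gives $y^+=0$ and $x^+=\|x\|^2x/(4+2\|x\|^2)$.

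We now show that Theorem 4.1 is sharp. Hiding information from successive evaluations is a standard technique, see [11] [12]. Here it is hidden in the constraints, one singular value at a time.

**Theorem 5.1.** *There are $\kappa_0,c_0>0$, depending only on $k$, with the following property. Let $\kappa\ge\kappa_0$, $0\le q\le m+l<n$, $0<r\le1$ and $N\ge0$, and let $\mathcal K\subset\mathbb R^l$ be any product of second-order cones. For every method there is a problem in $\mathcal P(\kappa,q)$, with $\hat a=0$ and $\|a^*\|\le r$, on which*

$$\|x^N-a^*\|>(c_0r)^{w(N,q)}$$

*with probability at least $1/2$. In addition:*

*(i) $f$ is a gradient and is strongly monotone with modulus $1/2$;*

*(ii) $h(a^*)=0$, the Jacobian of $(g,h)$ at $a^*$ is onto, and the unique multiplier has $\lambda\in\operatorname{int}\mathcal K$, so nondegeneracy and strict complementarity hold;*

*(iii) if $m=0$, then $Q$ is convex and $a^*$ is the unique solution of (1).*

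**Proof. Scales.** Fix a small $\gamma\in(0,1/8]$, depending only on $k$, and put $\gamma_j=\gamma^{j+1}$. Let $\omega_0=1$, $\omega_j=(k+1)/2$ for $1\le j\le q$, and $\omega_j=k$ for $j>q$. Starting from $\rho_{-1}=r$, define

$$s_j=\gamma_j\rho_{j-1}^{\omega_j},\qquad\rho_j=\gamma_js_j\qquad(j\ge0).$$

We have $w(j,q)=\omega_0\cdots\omega_j\ge(3/2)^j$ and $\sum_{j\ge0}(j+1)(2/3)^j=9$. Hence

$$\rho_N^{1/w(N,q)}=r\,\gamma^{2\sum_{j=0}^N(j+1)/w(j,q)}\ge\gamma^{18}r.\tag{12}$$

Put $d=m+l$ and choose orthonormal vectors $e_0,\dots,e_d\in\mathbb R^n$. Let $v_j=e_j$ for $1\le j\le q$, and $v_j=e_0$ otherwise. Given $\theta_j\in[0,s_j]$ for $0\le j\le N$, set

$$z_j=\sum_{i=0}^j\theta_iv_i,\qquad\mathbb B_j=\mathbb B(z_j,\rho_j).$$

Then $\|z_N\|\le\sum_js_j\le r$, and $\mathbb B_j\subset\mathbb B(z_{j-1},\rho_{j-1}/4)$ for $j\ge1$.

**The problem.** Let $u_1,\dots,u_d$ be the coordinate vectors of the range space of $(g,h)$, in any order. If $u_j$ belongs to a cone block, let $\hat u_j$ be the axis vector $(1,0,\dots,0)$ of that block. Otherwise let $\hat u_j=0$. Put $\bar u=\sum_j2^{-j}\hat u_j$. Then $\|\bar u\|\le1$, and the $h$-part of $\bar u$ lies in $\operatorname{int}\mathcal K$. Summing term by term shows that

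$$\text{the }h\text{-part of }\ \bar u+\sum_j\beta_ju_j\ \text{ lies in }\mathcal K\ \text{ whenever all }|\beta_j|\le2^{-j}.\tag{13}$$

Let $\delta_j=\rho_{j-1}^{(k+1)/2}$ for $1\le j\le q$ and $\delta_j=1$ for $q<j\le d$. Put $A=\sum_{j=1}^d\delta_ju_je_j^T$.

Let $\chi(y)\in[0,1]$ be a fixed smooth function of $\|y\|^2$ that equals 1 for $\|y\|\le1/2$ and 0 for $\|y\|\ge1$. Define

$$\chi_j(a)=\chi\Big(\frac{a-z_{j-1}}{\rho_{j-1}}\Big),\qquad z(a)=z_0+\sum_{j=1}^N\theta_j\chi_j(a)v_j,\qquad\Psi(a)=\|a-z(a)\|^{k+1}.$$

The data are $f=\nabla F$ and $(g,h)$, where

$$\begin{aligned}F(a)&=\tfrac12\|a-z_0\|^2+\langle\bar u,Aa\rangle-\sum_{q<j\le N}\theta_j\chi_j(a)\langle e_0,a-z_{j-1}\rangle,\\ (g,h)(a)&=A(a-z(a))-\Psi(a)\bar u.\end{aligned}\tag{14}$$

**Smoothness and convexity.** The shells $\rho_{j-1}/2\le\|a-z_{j-1}\|\le\rho_{j-1}$, $1\le j\le N$, are disjoint. Off these shells, $z(a)$ is locally constant and $\nabla^2F=I$. There $\Psi$ is locally a translate of the convex function $\|a\|^{k+1}$, whose $k$th derivative is Lipschitz with a constant depending only on $k$.

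On the $j$th shell write $a=z_{j-1}+\rho y$, with $\rho=\rho_{j-1}$. For some $\tau,\beta\in[0,\gamma_j]$ we have:

- $\Psi=\rho^{k+1}\|y-\tau\chi(y)v_j\|^{k+1}$;
- if $j\le q$, then $Az(a)$ is a constant plus $\beta\rho^{k+1}\chi(y)u_j$, and $\nabla^2F=I$;
- if $j>q$, then $Az(a)$ is constant, and $F-\frac12\|a\|^2$ is an affine function minus $\beta\rho^{k+1}\chi(y)\langle e_0,y\rangle$.

The derivatives in $a$ of order $i\le k+1$ of the three terms containing $\rho^{k+1}$ are $O(\rho^{k+1-i})$, with constants depending only on $k$. Also $\|a-z(a)\|\le2$ on $\mathbb B(z_N,1)$. This proves (A1) at $z_N$ for a suitable $\kappa_0$. Since $\beta\le\gamma$, we have $\nabla^2F\succeq I/2$ for small $\gamma$, which is (i).

For $1/2\le\|y\|\le1$, the Hessian of $\|y\|^{k+1}$ is at least $(k+1)2^{1-k}I$. For small $\gamma$, the following therefore hold on the $j$th shell:

$$\nabla^2\Psi\succeq2^{-k}\rho^{k-1}I,\qquad\big\|\nabla_a^2\big(\beta\rho^{k+1}\chi(y)\big)\big\|\le2^{-j}2^{-k}\rho^{k-1}.$$

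By (13), $-J^2h(a)[t,t]\in\mathcal K$ on the shells, and the same clearly holds off them. Thus $\langle\lambda,h(\cdot)\rangle$ is concave for every $\lambda\in\mathcal K$. Since $\mathcal K$ is self-dual, $Q$ is convex when $m=0$.

**The solution.** Put $a^*=z_N$. All $\chi_j$ equal 1 near $a^*$. Hence $(g,h)$ vanishes at $a^*$, with Jacobian $A$ and zero second derivative. Moreover $Jf(a^*)=I$ and

$$f(a^*)=A^T\nu,\qquad\nu=\bar u+\sum_{1\le j\le\min\{q,N\}}\frac{\theta_j}{\delta_j}u_j.$$

Here $\theta_j/\delta_j\le\gamma_j\le2^{-j-1}$, so $\|\nu\|\le2$. By (13), the $h$-part of $\nu-\bar u/2$ lies in $\mathcal K$. This proves (ii).

We have $W(a^*,\nu)=I$, and the singular values of $A$ are the $\delta_j$. Therefore (5) and (A2)-(A4) hold. If $m=0$ and $b\in Q$, concavity gives $\langle f(a^*),b-a^*\rangle\ge\langle\lambda,h(b)\rangle\ge0$. Strong monotonicity gives uniqueness, which proves (iii).

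**What the method can learn.** Choose the $\theta_j$ independently and uniformly, and fix the random seed. Let $\Pi_j$ be the problem (14) with $N$ replaced by $j$. It depends only on $\theta_0,\dots,\theta_j$. For $i\ge j$, the data of $\Pi_i$ and $\Pi_j$ agree on the open set $\mathbb R^n\setminus\mathbb B_j$.

Put $y^0=x^0$. For $j\ge1$, let $y^j$ be the point $x^j$ that the method produces on $\Pi_{j-1}$. Both $y^j$ and $z_j-\theta_jv_j$ are determined by $\theta_0,\dots,\theta_{j-1}$, so

$$\Pr(y^j\in\mathbb B_j)\le2\rho_j/s_j=2\gamma_j.$$

Thus, with probability at least $1-2\sum_j\gamma_j>1/2$, we have $y^j\notin\mathbb B_j$ for every $j\le N$.

On this event, the method produces $x^j=y^j$ on every $\Pi_i$ with $j-1\le i\le N$. This is clear for $j=0$. If it holds for the smaller indices, the runs on $\Pi_i$ and $\Pi_{j-1}$ both begin with $y^0,\dots,y^{j-1}$. These points lie outside $\mathbb B_{j-1}$, because the balls are nested. The two runs therefore receive the same answers and select the same next point.

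In particular, the output on $\Pi_N$ lies outside $\mathbb B_N=\mathbb B(a^*,\rho_N)$. By Fubini's theorem, some fixed choice of the $\theta_j$ has this property with probability at least $1/2$ over the seed. Now (12) proves the theorem with $c_0=\gamma^{18}$. $\square$

For one cone with $m=0$ and $q<l$, number the axis coordinate last. Then $Jh(a^*)e_d=(1,0,\dots,0)$, and both spectral values of $\lambda$ are at least $1/4$. The lower bound thus persists when Robinson's constraint qualification and strict complementarity hold with absolute constants.

**Corollary 5.1.** *Let $k=2$, $\kappa\ge\kappa_0$ and $q\le m+l<n$. Let $r$ be sufficiently small in terms of $\kappa$, let $0<\varepsilon\le r$, and put $T=\ln(1/\varepsilon)/\ln(1/r)$. The least number of evaluations that guarantees error at most $\varepsilon$ on $\mathcal P(\kappa,q)$, with probability above $1/2$, differs by at most 3 from*

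$$\min\big\{\log_{3/2}T,\ \log_2T+q\log_2(4/3)\big\}.$$

**Proof.** For small $r$ we have $Cr\le r^{1/2}$ and $c_0r\ge r^2$. So $w\ge2T$ is sufficient and $w>T/2$ is necessary. Here $w(N,q)=\max\{(3/2)^N,\,2^N(3/4)^q\}$, and the displayed number is the real solution $N$ of $w=T$. Increasing $N$ by 2 more than doubles $w$. $\square$

Finally, we show that the expensive subproblem of Algorithm 4.1 has no general polynomial-time substitute unless NP = RP. We use the following form of the Valiant-Vazirani theorem [16]. If a polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable CNF formula with at most three literals per clause, then NP = RP.

**Theorem 5.2.** *Let $k=2$. Consider rational inputs consisting of an integer $\kappa$, a point $\hat a$, a radius $0<r\le2^{-\kappa}$, and a problem with $m=0$, one cone, constant $f$ and quadratic $h$. Suppose that a deterministic polynomial-time algorithm returns a point within $r/2$ of $a^*$ whenever (1) has a unique solution $a^*$, the problem with this point belongs to $\mathcal P(\kappa,l)$, and $\|\hat a-a^*\|\le r$. Then NP = RP.*

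**Proof.** Take a formula as above with unique satisfying assignment $\beta^*$. We use the lifted variables of Sherali and Adams [17]. There is a real variable $x_{S,\beta}$ for each set $S$ of one, two or three Boolean variables and each $\beta\in\{0,1\}^S$. For $0<\zeta\le1$, let $\bar h(x)$ list the residuals of the equations

$$\sum_\beta x_{S,\beta}=\zeta,\qquad\sum_{\beta:\,\beta_i=b}x_{S,\beta}=x_{\{i\},b}\quad(i\in S,\ b\in\{0,1\}),\tag{15}$$

$$x_{S,\beta}=0\quad\text{if }\beta\text{ falsifies a clause whose variables lie in }S,\tag{16}$$

$$x_{S,\beta}\,x_{S,\beta'}=0\quad(\beta\ne\beta').\tag{17}$$

The only solution $x^*$ has the entry $\zeta$ at each $(S,\beta^*|_S)$ and zero elsewhere. Call these other positions *wrong*.

Put $a=(y,x)$, $f=(1,0,\dots,0)^T$ and $h(a)=(y,\bar h(x))\in\mathcal K^l$. Problem (1) asks to minimize $y$ over $Q$, so its unique solution is $a^*=(0,x^*)$. Here $c=h$ and $\mathcal C(a^*)=\ker A$. Thus (A2) and (A4) are automatic, and (A3) implies (5).

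The vector $(1,0)$ is a multiplier, with $W=0$. An equation (17) between two wrong positions has zero gradient at $x^*$. If $u$ is its coordinate vector, then $(1,\pm u)$ are also multipliers, with $\langle Wv,v\rangle=\mp2v_{S,\beta}v_{S,\beta'}$.

Let $\epsilon=1/40$ and $\|v\|_\infty=1$. We claim that either $\|Av\|\ge\epsilon$, or two wrong entries of $v$ with the same $S$ exceed $\epsilon$ in absolute value. By the preceding paragraph, this gives (A3) for $\kappa\ge1600n$.

Suppose the claim fails. Then $|v_y|<\epsilon$, and $v$ satisfies the homogeneous versions of (15) and (16) within $\epsilon$. For each $S$, let $\xi_S=v_{S,\beta_S}$ be a wrong entry of largest absolute value, and write $\xi_i=\xi_{\{i\}}$. Say that $\beta_S$ *flips* $i$ if it differs from $\beta^*$ at $i$. For $i\in S$, the second equation of (15) with $b\ne\beta_i^*$ gives

$$|\xi_i-\xi_S|\le5\epsilon\ \text{ if }\beta_S\text{ flips }i,\qquad|\xi_i|\le5\epsilon\ \text{ otherwise.}\tag{18}$$

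Since $\|v\|_\infty=1$, the first equation of (15) gives some $|\xi_S|\ge1-7\epsilon$. Hence some $|\xi_{i_0}|\ge1-12\epsilon$. Applying (18) to the pairs $\{i_0,i\}$ shows that every $i$ satisfies either $|\xi_i|\le5\epsilon$ or $|\xi_i|\ge1-22\epsilon$. Let $U$ be the nonempty set of variables of the second kind.

If $S$ meets $U$, then (18) shows that $\beta_S$ flips all of $S\cap U$ and that $|\xi_S|\ge1-27\epsilon$. It flips nothing else, since $1-32\epsilon>5\epsilon$. By (16), it falsifies no clause. Flipping $\beta^*$ on $U$ therefore gives a second satisfying assignment. This contradiction proves the claim.

The nonconstant coefficients of $h$ lie in $\{0,\pm1\}$. So (A1) and (A3) hold with an integer $\kappa$ that is polynomial in the size of the formula and independent of $\zeta$. Take $\hat a=0$, $r=2^{-\kappa}$ and $\zeta=r/n$, so that $\|a^*\|\le r$.

Call the supposed algorithm, round its output within $r/4$ to keep the bit length polynomial, and restart with radius $3r/4$. After $O(\log n)$ calls the error is below $\zeta/2$, which reveals $\beta^*$. Hence NP = RP. $\square$

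## 6. Conclusion

For sufficiently smooth data, the second-order condition of [2] alone supports a locally Q-quadratic method, but not a quadratic rate that is uniform in the dimensions. On the class $\mathcal P(\kappa,q)$ with $q\le m+l<n$, the optimal exponent after $N$ evaluations is exactly $w(N,q)$. With second derivatives of the constraints, this amounts to $q$ steps of order $3/2$, with all further steps of order 2. Unless NP = RP, this guarantee cannot be met in polynomial time when $\kappa$ is part of the input. We have not determined the exact exponent when the spectral margin (A2) is also removed.
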